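# First Order Qualification, Optimality, and Stability Are Undecidable for Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

Scheel and Scholtes asked how far the strict Mangasarian-Fromovitz constraint qualification can be weakened if local minimizers of programs with complementarity constraints are to remain strongly stationary. We show that, among conditions on the gradients at the point, the weakest admissible one cannot be checked by any algorithm. The same holds for Bouligand, Mordukhovich, Clarke, and weak stationarity. It is also undecidable whether given gradients occur at a local minimizer of some smooth program, and whether the unique minimizer of a program with linear data persists under $C^1$-small perturbations. Three equality constraints and gradient entries $0,\pm1$ suffice; the numbers of complementarity pairs and inequalities are unbounded. Under the Mangasarian-Fromovitz constraint qualification, the question for strong stationarity is decidable and coNP-complete.

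**1. Introduction.** The first order theory of nonlinear programming is complete in a strong sense. From the gradients at a feasible point one can tell, by linear programming, whether the point can be a local minimizer and whether a minimizer must have Lagrange multipliers. For linear constraints one can also tell whether they remain solvable under perturbations. We ask whether there is such a theory for mathematical programs with complementarity constraints

$$
\text{MPCC}\qquad \min f(z)\quad \text{s.t.}\quad \min\{F_{k1}(z),F_{k2}(z)\}=0,\ k=1,\dots,m,\qquad g(z)\le 0,\qquad h(z)=0,
$$

where $z\in\mathbb R^n$ and $h(z)\in\mathbb R^q$.

Scheel and Scholtes (2000) compared weak, Clarke, Bouligand, and strong stationarity for these programs. They proved that local minimizers are strongly stationary under the strict Mangasarian-Fromovitz constraint qualification (SMFCQ). They showed that the ordinary condition (MFCQ) is not enough, and asked whether and how SMFCQ can be substantially weakened. Weaker sufficient conditions were given by Pang and Fukushima (1999), Flegel and Kanzow (2005), and Ye (2005). Further necessary optimality conditions are due to Outrata (1999), Gfrerer (2014), Harder (2021), and Wang and Biegler (2026), among others.

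In one sense the weakest constraint qualification is known: it is Guignard's condition (cf. Gould and Tolle 1971 and Flegel and Kanzow 2005). That condition, however, presupposes knowledge of the tangent cone. SMFCQ depends on the gradients at the point alone, and the natural goal is the weakest condition of this kind. For metric subregularity the corresponding goal was reached by Gfrerer (2011).

We prove that for MPCCs no algorithm can evaluate any of the following.

- The weakest first order constraint qualification for any of the five usual stationarity concepts (Corollary 11).
- The strongest first order necessary optimality condition (Theorem 13).
- The persistence of the unique minimizer of a linear MPCC under $C^1$-small perturbations (Theorem 14).

Hence every algorithmic condition on the gradients that could replace SMFCQ can be strictly weakened, and every algorithmic necessary condition on the gradients can be strictly strengthened. Derivatives of any fixed higher order do not help. The first two results do not concern conditions that inspect a whole neighbourhood, such as constant rank conditions. Our instances violate MFCQ, and Proposition 8 treats the case where it holds.

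The source of undecidability is a theorem of Čadek et al. (2014) on extensions of maps into the 2-sphere. Franek and Krčál (2015) used it to show that robust solvability of piecewise linear equations on a simplicial complex, with a given error bound, is undecidable. The link between robust zeros and extension problems is taken from their work. Our step is to encode the complex and the map in the gradients of a complementarity system at a single point. The encoding uses inequalities that are redundant in the linearization but cut out the complex once they are perturbed. The earlier negative results on stationarity that we know of, e.g., Tian and So (2025), are NP- and coNP-hardness results for decidable problems.

Section 2 contains the encoding. Sections 3, 4, and 5 apply it to constraint qualifications, optimality conditions, and stability. We first fix notation.

The reference point is the origin. Inactive inequalities can be dropped, and a pair with a positive member is locally an equation. We therefore assume that $\Phi=(F,g,h)$ vanishes at the origin, so that strict complementarity corresponds to $m=0$. A *datum* is a rational matrix $A$ with row blocks $A_F,A_g,A_h$. A *realization* of $A$ is a $C^1$ map $\Phi$, defined near the origin, with $\Phi(0)=0$ and $\nabla\Phi(0)=A$. We write $T(\Phi)$ for the contingent cone of its feasible set at the origin, $T_A$ for the feasible set of the linear realization, and

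$$R_A=\{d\mid A_Fd\ge0,\ A_gd\le0,\ A_hd=0\}.$$

Let $f$ be $C^1$ and $c=\nabla f(0)$. The origin is *weakly stationary* if

$$c=\Gamma A_F-\lambda A_g-\mu A_h,\qquad \lambda\ge0,\tag{1}$$

has a solution. It is

- *C-stationary* if some solution has $\Gamma_{k1}\Gamma_{k2}\ge0$ for all $k$;
- *M-stationary* if some solution has, for each $k$, either $\Gamma_{k1}\Gamma_{k2}=0$ or $\Gamma_{k1},\Gamma_{k2}>0$;
- *strongly stationary* if some solution has $\Gamma\ge0$, or equivalently if $cd\ge0$ on $R_A$;
- *B-stationary* if $cd\ge0$ on $T_A$.

A *branch* is a nonlinear program obtained by requiring one chosen function in each pair to vanish and the other to be nonnegative. The datum satisfies MFCQ if the rows of $A_F$ and $A_h$ are linearly independent and annihilate some $d$ with $A_gd<0$.

For each concept X, let $\mathcal Q_X$ be the set of data $A$ such that, for every realization and every $C^1$ objective, local minimality of the origin implies X-stationarity. We write S for strong stationarity. The first order constraint qualifications for X are precisely the subsets of $\mathcal Q_X$.

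Two further sets consist of rational pairs $(A,c)$. A pair belongs to $\mathcal O$ if the origin is a local minimizer for some realization of $A$ and some $C^1$ objective with gradient $c$. It belongs to $\mathcal W$ if it is strongly stationary or lies outside $\mathcal O$. Thus $\mathcal O$ is the strongest first order necessary condition. The set $\mathcal W$ is the weakest replacement for SMFCQ if, as in SMFCQ, the objective gradient may be used.

Finally, let $W=[-2,2]^n$, and let $\|r\|_{C^1}$ be the maximum over $W$ of $\|r(z)\|_\infty$ and of the induced norm of $\nabla r(z)$. We call $A$ *stable* if there is a $\delta>0$ such that every constraint map $\Phi$ with $\|\Phi-A\|_{C^1}\le\delta$ has a feasible point in $W$. Here $\Phi$ need not vanish at the origin.

**2. Complementarity systems of simplicial complexes.**

**2.1. Labelled complexes.** Let $K$ be a finite simplicial complex with vertex set $V$. We identify $|K|$ with the set of all $\xi\in\mathbb R^V_+$ whose entries sum to one and whose support is a face of $K$. A *labelling* is a matrix $B$ with columns $b_v\in\{0,\pm e_1,\dots,\pm e_q\}$, $v\in V$. We call $(K,B)$

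- *essential* if every continuous $G:|K|\to\mathbb R^q$ with $\|G(\xi)-B\xi\|_1<1$ for all $\xi$ has a zero;
- *removable* if there is a continuous $u:|K|\to\mathbb R^q\setminus\{0\}$ such that $u(\xi)^\top b_v>0$ whenever $b_v\ne0$ and $\xi$ lies in a closed simplex containing $v$.

The properties exclude each other, since $B\xi+\varepsilon u(\xi)$ has no zero for $\varepsilon>0$. We use the following result, which is Theorem 1.1(a) of Čadek et al. (2014) for $k=2$, in the form given by its proof.

THEOREM 1. *There is an algorithm that assigns to every polynomial $P$ with integer coefficients finite simplicial complexes $L_0\subseteq K_0$ and a simplicial map $\phi$ from $L_0$ to a fixed triangulated 2-sphere, such that $\phi$ extends continuously to $|K_0|$ if and only if $P$ has an integer root.*

By Matiyasevich's theorem, the set of polynomials in several variables without an integer root is not recursively enumerable (cf. Matiyasevich 1993).

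LEMMA 2. *There is an algorithm that assigns to every $P$ a labelled complex $(K,B)$ with $q=3$ which is removable if $P$ has an integer root and essential otherwise. Each of the six nonzero labels occurs at least twice.*

PROOF. Take $K_0,L_0,\phi$ from Theorem 1. A fixed iterated barycentric subdivision of the target has a simplicial map of degree one onto the octahedral sphere $\Sigma=\{a\in\mathbb R^3\mid\|a\|_1=1\}$. This map is a homotopy equivalence. By the homotopy extension property, subdividing and composing with it does not affect extendability. So we may assume that $\phi$ is a simplicial map into $\Sigma$.

Let $\psi:|K_0|\to\mathbb R^3$ be affine on simplices, equal to $\phi$ at the vertices of $L_0$, and zero at all other vertices. Subdivide barycentrically, at least twice, until $\psi$ varies by less than $1/3$ in the maximum norm on every simplex. Call the resulting complexes $L\subseteq K$.

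For a vertex $v$ of $L$ we have $\|\psi(v)\|_1=1$, so we can choose a signed unit vector $b_v$ with $\psi(v)^\top b_v\ge1/3$. Set $b_v=0$ for the other vertices. Then

$$\psi(\xi)^\top b_v>0\quad\text{if } v\in L \text{ and } \xi \text{ lies in a closed simplex containing } v.\tag{2}$$

Let $U$ be the union of the closed simplices that meet $|L|$. By (2), $\psi$ has no zero on $U$. Since $U$ is a second derived neighbourhood, it deformation retracts onto $|L|$ (cf. Eilenberg and Steenrod 1952, Section II.9).

Suppose $\phi$ has an extension $\tilde\phi$. The maps $\tilde\phi|_U$ and $\psi|_U$ agree on $|L|$ and are therefore homotopic in $\mathbb R^3\setminus\{0\}$. By the homotopy extension property, $\psi|_U$ extends to a map $u:|K|\to\mathbb R^3\setminus\{0\}$. In view of (2), the complex is removable.

Suppose next that the complex is not essential, and let $G$ be a map without zeros as in the definition. For $\xi\in|L|$, (2) shows that the labels on the support of $\xi$ include no opposite vectors. Hence $\|B\xi\|_1=1$, and also $\phi(\xi)^\top B\xi>0$. The segments from $G(\xi)$ to $B\xi$ and from $B\xi$ to $\phi(\xi)$ thus avoid the origin. So $\phi$ is homotopic to $G|_{|L|}$ in $\mathbb R^3\setminus\{0\}$ and extends to a map of $|K|$ without zeros. Normalizing gives an extension into $\Sigma$.

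Finally, add twelve isolated vertices, two with each nonzero label. This preserves both properties. □

**2.2. The associated system.** Let $\mathcal N$ be the family of minimal subsets of $V$ that are not faces of $K$, and put $\mathcal J=\{0\}\cup\mathcal N$. For $x,y\in\mathbb R^V$ define

$$\ell_0=\sum_{v\in V}x_v,\qquad \ell_N=\sum_{v\in N}y_v\quad(N\in\mathcal N).$$

We denote by $A^0$ the datum of the linear system

$$\min\{x_v,y_v\}=0\ \ (v\in V),\qquad \ell_j\ge0\ \ (j\in\mathcal J),\qquad Bx=0,\tag{3}$$

and by $A^+$ the datum obtained by adding the inequalities

$$\ell_0+y_v\ge0,\qquad \ell_0-y_v\ge0\qquad(v\in V).\tag{4}$$

The complementarity part of (3) is as regular as possible: it says that $x$ is the projection of $x-y$ onto the nonnegative orthant. It also implies the inequalities in (3). These inequalities matter only after a perturbation.

LEMMA 3. *If $(K,B)$ is essential, then $A^0$ and $A^+$ are stable.*

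PROOF. Let $A$ be either datum, and put $\nu=|V|$ and $\theta=1/(4\nu)$. For $\xi\in|K|$ define $d(\xi)=(x(\xi),y(\xi))$ by

$$x_v(\xi)=\max\{\xi_v-\theta,0\},\qquad y_v(\xi)=\max\{\theta-\xi_v,0\}.$$

This point is complementary, $\|d(\xi)\|_\infty\le1$, and $\|x(\xi)-\xi\|_1\le1/4$. In particular $\ell_0\ge3/4$ at $d(\xi)$. Every $N\in\mathcal N$ contains a vertex with $\xi_v=0$, so $\ell_N\ge\theta$. Hence all inequalities in (3) and (4) hold at $d(\xi)$ with slack at least $\theta$.

Put $\delta=\theta/(2q(\nu+2))$ and let $\Phi=A+r$ with $\|r\|_{C^1}\le\delta$. Its complementarity functions are $F(z)=z+r_F(z)$. The map $z\mapsto d(\xi)-r_F(z)$ is a contraction of $W$. Its fixed point $z(\xi)$ depends continuously on $\xi$ and satisfies

$$F(z(\xi))=d(\xi),\qquad \|z(\xi)-d(\xi)\|_\infty\le\delta.$$

Thus $z(\xi)$ satisfies the perturbed complementarity constraints.

Every row of $A$ has $\ell_1$-norm at most $\nu+1$. Each component of $\Phi(z(\xi))-Ad(\xi)$ therefore has modulus at most $(\nu+2)\delta=\theta/(2q)$. It follows that $z(\xi)$ satisfies the perturbed inequalities and that

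$$\|h(z(\xi))-B\xi\|_1\le\theta/2+1/4<1.$$

Since the complex is essential, $h(z(\xi))=0$ for some $\xi$. □

LEMMA 4. *If $(K,B)$ is removable, then there is a polynomial map $Q:\mathbb R^V\to\mathbb R^q$ such that the system*

$$\min\{x_v,y_v\}=0\ \ (v\in V),\qquad \ell_j\ge\varepsilon\ \ (j\in\mathcal J),\qquad Bx+\varepsilon Q(x)=0\tag{5}$$

*has no solution for any $\varepsilon>0$.*

PROOF. The requirements on $u$ are finitely many strict inequalities on compact sets. By the Weierstrass theorem they are met by a polynomial map $Q$. Multiplying its monomials by powers of $\sum_vx_v$, which equals one on $|K|$, we may assume that $Q$ is homogeneous.

Suppose $(x,y)$ solves (5). Every $N\in\mathcal N$ contains a vertex with $y_v>0$ and hence $x_v=0$. So the support of $x$ is a face of $K$, and $x/\ell_0\in|K|$. Consequently $Q(x)\ne0$, and $Q(x)^\top b_v\ge0$ whenever $x_v>0$. We obtain the contradiction

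$$0=Q(x)^\top\big(Bx+\varepsilon Q(x)\big)\ge\varepsilon\|Q(x)\|_2^2>0.\qquad\square$$

The next lemma turns stability into tangency.

LEMMA 5. *Let $A$ be a stable datum in the variables $w$, and let $\Phi(w,t)$, $t\in\mathbb R$, realize the datum $(A,0)$. Then $(0,1)$ and $(0,-1)$ belong to $T(\Phi)$. They are limits of directions of feasible points with $t>0$ and $t<0$, respectively.*

PROOF. Fix $\kappa>0$. As $t\to0$, the maps $w\mapsto\Phi(\kappa|t|w,t)/(\kappa|t|)$ converge to $A$ in the $C^1$-norm on $W$. Positive scaling does not affect feasibility. Hence for every small $t\neq0$ there is a feasible point $(w,t)$ with $\|w\|_\infty\le2\kappa|t|$. Since $\kappa$ is arbitrary, the assertion follows. □

EXAMPLE 6. Let $K$ be the path with edges $\{1,2\}$ and $\{2,3\}$, and let $B=(1,0,-1)$. System (3) consists of three complementarity pairs and

$$x_1+x_2+x_3\ge0,\qquad y_1+y_3\ge0,\qquad x_1-x_3=0.$$

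All eight branches violate MFCQ. If $y_1=y_3=0$ is imposed, the second inequality cannot be strict. If exactly one of $x_1,x_3$ is fixed at zero, the other cannot be positive. If both are fixed, the equations are dependent.

Yet the complex is essential by the intermediate value theorem, so the system is stable. Now add a free variable $t$ and minimize $t$. Every branch satisfies the Fritz John condition at the origin. By Lemma 5, the origin is nevertheless not a local minimizer for any realization.

**3. Constraint qualifications.**

**3.1. Two decidable cases.** The first proposition is classical in substance. We record it for comparison.

PROPOSITION 7. *Let $m=0$.*

(1) *$A\in\mathcal Q_S$ if and only if MFCQ holds or $R_A=\{0\}$.*

(2) *$(A,c)\in\mathcal O$ if and only if the Fritz John condition holds.*

(3) *$A$ is stable if and only if MFCQ holds.*

PROOF. Under MFCQ, local minimizers satisfy (1), and (1) makes the origin a minimizer of $cz$ for the linear realization. Moreover, the Fritz John condition is then equivalent to (1), and $A$ is stable (cf. Robinson 1976).

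If MFCQ fails, there is $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and $\lambda A_g+\mu A_h=0$. Then the Fritz John condition holds for every $c$, and the system

$$A_gz+\varepsilon\lambda^\top\le0,\qquad A_hz+\varepsilon\mu^\top=0$$

is inconsistent for $\varepsilon>0$. So $A$ is not stable. The choice $\varepsilon=\|z\|_2^2$ gives a realization whose only feasible point is the origin, which then minimizes every objective. Finally, (1) is solvable for every $c$ if and only if $R_A=\{0\}$. □

The second proposition covers the range between SMFCQ and MFCQ. Its criterion is Guignard's condition for the linear realization (cf. Pang and Fukushima 1999 and Flegel and Kanzow 2005).

PROPOSITION 8. *A datum satisfying MFCQ belongs to $\mathcal Q_S$ if and only if $R_A=\operatorname{conv}T_A$. Deciding this is coNP-complete, even for $m=1$.*

PROOF. Every branch satisfies MFCQ, so $T(\Phi)=T_A$ for every realization. This gives sufficiency. If the polyhedral cone $\operatorname{conv}T_A$ is smaller than $R_A$, separation yields a $c$ that is nonnegative on $T_A$ but not on $R_A$. This gives necessity.

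The lineality space of $R_A$ is $\ker A$. The criterion therefore says that all extreme rays of $R_A\cap(\ker A)^\perp$ lie in $T_A$. A violating ray is a certificate of polynomial size.

For hardness, take a digraph with distinct vertices $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al. 1980). We may assume that $t_1$ is reachable from $s_1$. Add auxiliary arcs from every other vertex to $s_1$ and from $t_1$ to every other vertex. The digraph is now strongly connected. Then add two further arcs $a_1=(t_1,s_2)$ and $a_2=(t_2,s_1)$.

Let $z$ be a flow on the arcs. Impose conservation at all vertices but one, $\min\{z_{a_1},z_{a_2}\}=0$, and nonnegativity on the other arcs. MFCQ holds because the digraph is strongly connected without $a_1$ and $a_2$. The extreme rays of $R_A$ correspond to the simple directed cycles. A simple cycle through $a_1$ and $a_2$ uses no auxiliary arc, so it exists if and only if the two paths exist. □

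**3.2. Strong and Bouligand stationarity.** From now on, $(K,B)$ is the labelled complex that Lemma 2 assigns to $P$. Let $A^1$ be the datum of the following system in $z=(x,y,s,t)$:

$$\min\{x_v,y_v\}=0\ \ (v\in V),\qquad\min\{s,t\}=0,\qquad s+\ell_j\ge0\ \ (j\in\mathcal J),\qquad Bx=0.\tag{6}$$

Put $c^1z=\sum_v(x_v+y_v)+s-t$. We write $e_s,e_t,e_{y_v}$ for the unit vectors of the corresponding variables. The pair $(s,t)$ acts as a switch. For $s>0$ the inequalities are harmless, while $t>0$ forces $s=0$ and restores system (3).

THEOREM 9.

(1) *Suppose $P$ has no integer root. Then, for every realization $\Phi$ of $A^1$, the cone $T(\Phi)$ contains $e_t$ and a set of generators of $R_{A^1}$. In particular, $A^1\in\mathcal Q_S$.*

(2) *Suppose $P$ has an integer root, and let $k\ge1$. Then $A^1$ has a polynomial realization, agreeing with the linear one up to order $k$ at the origin, for which the origin is the unique global minimizer of $c^1z$ but is not B-stationary.*

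PROOF. (1) We have $R_{A^1}=\{z\ge0\mid Bx=0\}$. This cone is generated by $e_t$, $e_s$, the vectors $e_{y_v}$, and the vectors $(x,0,0,0)$ with $x\ge0$ and $Bx=0$.

We begin with $e_t$. Let $F_s,F_t$ be the functions in the last pair of $\Phi$. The local change of coordinates $z\mapsto(x,y,F_s(z),F_t(z))$ has the identity as its Jacobian at the origin. It preserves both the datum and the tangent cone, so we may assume $F_s=s$ and $F_t=t$. On the hyperplane $s=0$, the remaining constraints realize $(A^0,0)$ in the variables $((x,y),t)$. Lemmas 2, 3, and 5 provide feasible points of these constraints with $t>0$ whose directions tend to $e_t$. These points also satisfy $\min\{s,t\}=0$. Hence $e_t\in T(\Phi)$.

For the other generators, let $J\subseteq V$ have at most one element. Consider the branch that sets to zero the functions corresponding to $t$, to $x_v$ for $v\in J$, and to $y_v$ for $v\notin J$. All six nonzero labels occur outside $J$. Therefore the equality constraints of this branch have independent gradients, and there is an $x$ with $Bx=0$ that vanishes on $J$ and is positive elsewhere. Complete it to a direction by setting $s=1$, $t=0$, $y_v=1$ on $J$, and $y_v=0$ elsewhere. This direction satisfies the linearized equations of the branch and all its linearized inequalities strictly.

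The branch thus satisfies MFCQ, and its linearized cone is contained in $T(\Phi)$. For $J=\emptyset$ this cone contains $e_s$ and the vectors $(x,0,0,0)$ above. For $J=\{v\}$ it contains $e_{y_v}$.

At a local minimizer the objective gradient is nonnegative on $T(\Phi)$, hence on $R_{A^1}$. This is strong stationarity.

(2) Take $Q$ from Lemma 4. Keep the complementarity constraints of (6) and replace the others by

$$s+\ell_j\ge t^{k+1}\ \ (j\in\mathcal J),\qquad Bx+t^{k+1}Q(x)=0.$$

The origin is feasible, and the derivatives up to order $k$ at the origin are unchanged. A feasible point with $t>0$ would have $s=0$ and would solve (5) with $\varepsilon=t^{k+1}$. Hence all feasible points have $t=0$, and $c^1z=\|z\|_1$ on the feasible set. The origin is therefore the unique minimizer. It is not B-stationary, since $e_t\in T_{A^1}$ and $c^1e_t=-1$. □

**3.3. Weak, Clarke, and Mordukhovich stationarity.** One might hope that the weaker concepts behave better. To see that they do not, let $A^2=(A^+,0)$ be the datum of (3) and (4) in the variables $(x,y,t)$, and put $c^2z=\sum_v(x_v+y_v)+t$.

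THEOREM 10.

(1) *If $P$ has no integer root, then $A^2\in\mathcal Q_M$.*

(2) *Suppose $P$ has an integer root, and let $k\ge1$. Then $A^2$ has a polynomial realization, agreeing with the linear one up to order $k$ at the origin, for which the origin is the unique global minimizer of $c^2z$ but is not weakly stationary.*

PROOF. (1) Suppose the origin is a local minimizer for some realization. Write the objective gradient as $cz=\sum_v(\alpha_vx_v+\beta_vy_v)+\gamma t$. By Lemmas 2, 3, and 5, both $e_t$ and $-e_t$ are tangent, so $\gamma=0$. Assign the multiplier $\max\{\pm\beta_v,0\}$ to the inequality $\ell_0\pm y_v\ge0$, and zero to the other inequalities and to the equations. Then (1) holds with

$$\Gamma_{v1}=\alpha_v-\sum_{v'\in V}|\beta_{v'}|,\qquad\Gamma_{v2}=0.$$

Hence the origin is M-stationary.

(2) Impose (4), together with (5) for $\varepsilon=t^{2k}$. By Lemma 4, all feasible points have $t=0$, so the origin is the unique minimizer of $c^2z$. The last column of $A^2$ vanishes while $c^2e_t=1$, so (1) has no solution. □

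COROLLARY 11. *For each of weak, C-, M-, B-, and strong stationarity, the set $\mathcal Q_X$ is not recursively enumerable. Neither is $\mathcal W$. This remains true for data with three equality constraints, entries in $\{0,\pm1\}$, and linearly independent rows of $A_F$.*

PROOF. By Theorem 9, each of the statements $A^1\in\mathcal Q_S$, $A^1\in\mathcal Q_B$, and $(A^1,c^1)\in\mathcal W$ holds if and only if $P$ has no integer root. M-stationarity implies C-stationarity, which implies weak stationarity. By Theorem 10, the same equivalence therefore holds for $A^2\in\mathcal Q_X$ and these three concepts. The data are computable from $P$, so Matiyasevich's theorem applies. □

This answers the question of Scheel and Scholtes for conditions on the gradients. Take any valid replacement for SMFCQ that is decidable, or that merely has finite certificates which an algorithm can check. Then it misses infinitely many members of $\mathcal W$.

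Three remarks are in order.

- The class of functions is immaterial. Part (1) of each theorem covers all $C^1$ realizations, and part (2) uses polynomials.
- Conditions on the derivatives up to a fixed order $k$ fare no better, since the counterexamples have the same $k$-jet as the linear system.
- The degree of the simplest counterexample in Theorem 9(2) has no computable bound in terms of the datum. For a given degree, the existence of a counterexample is decidable by the theorem of Tarski (1951), so such a bound would decide whether $P$ has a root.

**4. Optimality conditions.** Example 6 shows that the Fritz John conditions of the branches do not exhaust the information in the gradients. Part of the remaining information can be extracted by homology. Put

$$U=\{d\mid\min\{(A_Fd)_{k1},(A_Fd)_{k2}\}=0\text{ for all }k,\ A_gd<0,\ cd<0\},\qquad U^*=U\setminus\ker A_h.$$

PROPOSITION 12. *Let the rows of $A_F$ be linearly independent. If $(A,c)\in\mathcal O$, then the homomorphism*

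$$H_q(U,U^*)\to H_q(\mathbb R^q,\mathbb R^q\setminus\{0\})\cong\mathbb Z$$

*induced by $A_h$ is zero.*

PROOF. Let $\Phi$ be a realization, let $f$ have gradient $c$, and let $E$ be a right inverse of $A_F$. After the local change of coordinates $z\mapsto z+E(F(z)-A_Fz)$, whose Jacobian at the origin is the identity, we may assume $F(z)=A_Fz$.

Suppose some relative singular cycle has nonzero image. It is carried by a compact pair $(C,C')\subseteq(U,U^*)$. As $\tau\downarrow0$, the maps $d\mapsto h(\tau d)/\tau$ converge to $A_h$ uniformly on $C$. For small $\tau$ they are therefore homotopic to $A_h$ as maps $(C,C')\to(\mathbb R^q,\mathbb R^q\setminus\{0\})$. They induce a nonzero homomorphism and thus have a zero $d\in C$.

By compactness, $g(\tau d)<0$ and $f(\tau d)<f(0)$ for all $d\in C$ and all small $\tau$. So there are feasible points arbitrarily close to the origin with smaller objective value. □

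This condition is decidable, since the sets involved are finite unions of relatively open rational polyhedra. It implies the Fritz John condition for every branch. Indeed, if a branch violates that condition, then $U$ contains a small $q$-dimensional disc that $A_h$ maps homeomorphically onto a neighbourhood of zero. The condition is strictly stronger, since it fails in Example 6 along the path $\xi\mapsto(d(\xi),-1)$. No decidable refinement, however, is the last one.

THEOREM 13. *The complement of $\mathcal O$ is not recursively enumerable, even for data as in Corollary 11. Consequently, every decidable first order necessary optimality condition accepts infinitely many pairs $(A,c)$ that do not occur at a local minimizer of any $C^1$ program.*

PROOF. If $P$ has an integer root, then $(A^1,c^1)\in\mathcal O$ by Theorem 9(2). If it has none, then $e_t$ is a tangent direction of descent for every realization by Theorem 9(1), so $(A^1,c^1)\notin\mathcal O$. This proves the first assertion. A decidable superset of $\mathcal O$ with only finitely many additional elements would make $\mathcal O$ decidable. □

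**5. Stability of minimizers.** The preceding results concern all programs with given gradients. The last one concerns a single, explicitly given program.

Suppose the origin is the unique minimizer of $cz$ on $T_A$. We say that it *persists* if, for every neighbourhood $Z$ of the origin, every MPCC whose data are sufficiently close to $(c,A)$ in the $C^1$-norm has a local minimizer in $Z$. This asks for existence only. It does not ask for uniqueness, as the stability theorem of Scheel and Scholtes (2000) does, or for a homeomorphic feasible set, as in Jongen et al. (2009).

THEOREM 14. *Let the origin be the unique minimizer of $cz$ on $T_A$.*

(1) *The minimizer persists if and only if $A$ is stable. For $m=0$ this is equivalent to MFCQ.*

(2) *In general, persistence is undecidable. This holds even for data as in Corollary 11 and for strongly stationary minimizers with $\Gamma>0$.*

PROOF. (1) Persistence implies stability by the choice $Z=W$. Conversely, let $A$ be stable, and let $(f_j,\Phi_j)\to(c,A)$ in the $C^1$-norm. For fixed $\eta\in(0,1)$, the maps $z\mapsto\Phi_j(\eta z)/\eta$ also converge to $A$. So $\Phi_j$ has a feasible point in $\eta W$ for large $j$. Hence there are feasible points $z_j\to0$.

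Let $\hat z_j$ minimize $f_j$ over the feasible points of $\Phi_j$ in $W$. Since $f_j(\hat z_j)\le f_j(z_j)\to0$, every accumulation point $\hat z$ lies in $T_A$ and satisfies $c\hat z\le0$. Thus $\hat z_j\to0$, and $\hat z_j$ is a local minimizer for large $j$. The statement for $m=0$ follows from Proposition 7.

(2) Minimize $\sum_v(x_v+y_v)$ subject to (3). The origin is the unique minimizer, and (1) holds with $\lambda=0$, $\mu=0$, and all entries of $\Gamma$ equal to one. If $P$ has no integer root, then $A^0$ is stable by Lemmas 2 and 3, and the minimizer persists. If $P$ has an integer root, then the systems (5) are infeasible and converge to (3) in the $C^1$-norm as $\varepsilon\downarrow0$. □

The destabilizing perturbations are polynomial and tend to zero with all their derivatives on compact sets. Part (2) therefore holds for the $C^k$-norm with any $k\ge1$.

**6. Conclusion.** With strict complementarity, the basic first order questions about an MPCC reduce to linear programming. Under MFCQ, the weakest first order qualification for strong stationarity is a coNP-complete condition on extreme rays. Without further assumptions, the weakest first order qualifications, the strongest first order optimality condition, and the persistence of minimizers are undecidable. The obstacle lies in the way the branches fit together, and it is present even when the complementarity functions are distinct coordinates. Our construction uses three equations and an unbounded number of complementarity pairs. We do not know whether two equations suffice when the rows of $A_F$ are independent, or whether the problems become decidable for every fixed number of pairs.

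**References**

Čadek, M., M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. 2014. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* **51** 24–66.

Eilenberg, S., N. Steenrod. 1952. *Foundations of Algebraic Topology.* Princeton University Press, Princeton, NJ.

Flegel, M. L., C. Kanzow. 2005. On the Guignard constraint qualification for mathematical programs with equilibrium constraints. *Optimization* **54** 517–534.

Fortune, S., J. Hopcroft, J. Wyllie. 1980. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* **10** 111–121.

Franek, P., M. Krčál. 2015. Robust satisfiability of systems of equations. *J. ACM* **62**(4), Article 26.

Gfrerer, H. 2011. First order and second order characterizations of metric subregularity and calmness of constraint set mappings. *SIAM J. Optim.* **21** 1439–1474.

——. 2014. Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. *SIAM J. Optim.* **24** 898–931.

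Gould, F. J., J. W. Tolle. 1971. A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.* **20** 164–172.

Harder, F. 2021. New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623.

Jongen, H. Th., J.-J. Rückmann, V. Shikhman. 2009. On stability of the feasible set of a mathematical problem with complementarity constraints. *SIAM J. Optim.* **20** 1171–1184.

Matiyasevich, Yu. V. 1993. *Hilbert's Tenth Problem.* MIT Press, Cambridge, MA.

Outrata, J. V. 1999. Optimality conditions for a class of mathematical programs with equilibrium constraints. *Math. Oper. Res.* **24** 627–644.

Pang, J. S., M. Fukushima. 1999. Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints. *Comput. Optim. Appl.* **13** 111–136.

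Robinson, S. M. 1976. Stability theory for systems of inequalities, part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** 497–513.

Scheel, H., S. Scholtes. 2000. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Oper. Res.* **25** 1–22.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, Berkeley, CA.

Tian, L., A. M.-C. So. 2025. Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224.

Wang, K., L. T. Biegler. 2026. Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389.

Ye, J. J. 2005. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. *J. Math. Anal. Appl.* **307** 350–369.
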